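# A sharp dependence threshold for the multitaper wave-shape F-test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The wave-shape F-test of Liu and Wu detects non-sinusoidal oscillations and is calibrated by a Gaussian bootstrap. We determine how slowly the physical dependence measure $\theta_{k,p}$ of the noise may decay before this calibration fails. We consider causal stationary noise with $p>2$ moments, summable autocovariances and a positive spectral density, with polynomially many tapers and a fixed number of harmonics. The Gaussian approximation and the bootstrap are asymptotically valid if $\theta_{k,p}=o(\sqrt{\log k\log\log k}/k)$, so the dependence need not be summable. The "$o$" cannot be replaced by any positive constant, even for uncorrelated noise. If it is replaced by any factor tending to infinity, the false alarm probability can tend to one.

## 1. Introduction

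The analysis of an oscillatory time series starts by deciding whether a spectral peak comes from a signal or from noise. Thomson's F-statistic [Tho82] compares the peak with a multitaper estimate of the background. For non-sinusoidal signals, such as gait recordings, Liu and Wu [LW] add these statistics over harmonics and maximize over a dense frequency grid. They obtain critical values by simulating Gaussian noise with the estimated spectrum. This presumes that the spectrum of the noise determines the height of its largest peaks. A nonlinear noise, however, may oscillate for a long time at a randomly chosen frequency and still have a flat spectrum.

The Gaussian approximation in [LW, Theorem 5.2] excludes such behavior by assuming $\sum_{k\ge n}\theta_{k,p}=O(n^{-\alpha})$ with $\alpha>1$ and $p>4$. We ask how far this assumption can be weakened. In the setting of Section 2, the critical rate is
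$$\psi_k:=\frac{\sqrt{\log k\,\log\log k}}{k}.$$
For every $c>0$ we construct a white noise with $\theta_{k,p}\le c\psi_k$ for large $k$, for which both the Gaussian approximation and the bootstrap fail (Theorem 4.1). Conversely, both are valid when $\theta_{k,p}=o(\psi_k)$ for some $p>2$ (Theorem 3.2). The converse allows every bandwidth $N^{-\gamma}$ with $0<\gamma<1$, whereas [LW] requires $\gamma>5/6$. Unlike the statement in [LW], it gives no rate of convergence.

The threshold has the following informal explanation. A false peak in $N$ observations needs energy of order $\log N$. To leave no trace in the spectrum, its frequency must be drawn from $Q$ candidates, where $Q$ is at least a power of $\log N$. Making that choice from many small influences costs a factor $\sqrt{\log Q}$ in the dependence measure.

The closest earlier work concerns the maximum of the periodogram over the Fourier frequencies. Davis and Mikosch [DM99] proved its Gumbel limit for i.i.d. and linear noise. Lin and Liu [LL09] proved it for nonlinear noise with $p>2$ and $\sum_{k\ge n}\theta_{k,p}=o(1/\log n)$. For nonincreasing $\theta_{k,p}$ our condition is strictly weaker than theirs, and than summability itself. For irregular sequences the two conditions are not comparable. Dense grids and nonstationary noise are treated in [WZ23]. Wu [Wu26] gives precise estimates for the weighted taper in Thomson's statistic. We need a cruder estimate, for a wider range of taper numbers.

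As in [LL09, LW], we approximate the noise by conditional expectations. In those papers the remainder is negligible at all frequencies. Here it need not be, and we prove only that it is negligible at the frequencies that compete for the maximum. The proof combines causality with the entropy method [BLM13]. The logarithmic gain for variables that are rarely large is in the spirit of Talagrand [Tal94]. We also use Lindeberg's method with a smoothed maximum, as in [Cha05].

Section 2 describes the model and the statistics. Section 3 states the positive results and Section 4 the counterexample. The proofs are in Appendices A–D.

We write $\ell=\log N$. The symbol $|\cdot|$ denotes Euclidean norm or cardinality, $\|\cdot\|_p$ the $\mathcal L^p$ norm, and $\rho$ the Kolmogorov distance. For a finite sequence $x$, put $D[x](f)=\sum_tx_te^{-2\pi\mathrm ift}$. Products of sequences are pointwise. The Fejér kernel is $\mathcal K_n(f)=\sin^2(\pi nf)/(n\sin^2\pi f)$. Positive constants $c,C$ do not depend on $N$, and "with high probability" means with probability tending to one.

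## 2. Mathematical model and statistics

### 2.1. Mathematical model

We work under the null hypothesis, so the observations $X_0,\dots,X_{N-1}$ are pure noise. The noise is real, centered, and of the form
$$X_t=g(\dots,\varepsilon_{t-1},\varepsilon_t),\tag{1}$$
with i.i.d. innovations $\varepsilon_t$. A superscript $[j]$ means that $\varepsilon_j$ has been replaced by an independent copy. Following [Wu05], set
$$\theta_{k,p}=\|X_k-X_k^{[0]}\|_p,\qquad \Psi_{n,p}^2=\sum_{k\ge n}\theta_{k,p}^2.$$

**Assumption 2.1.** *$X_0\in\mathcal L^p$ with $p>2$. The autocovariances $r_k$ are absolutely summable, and the spectral density $S(f)=\sum_kr_ke^{-2\pi\mathrm ifk}$ is strictly positive.*

We use two dependence conditions:
$$n\Psi_{n,p}^2=o(\log n\,\log\log n),\tag{2}$$
$$n\Psi_{n,p}^2=O(\log^2n).\tag{3}$$
Condition (2) follows from $\theta_{k,p}=o(\psi_k)$, and also from the dependence assumption of [LW].

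### 2.2. Multitaper estimate

Let $v_0,\dots,v_{K-1}\in\mathbb R^N$ be the first $K$ discrete prolate spheroidal sequences (DPSS) with bandwidth $W$. The multitaper estimate is
$$\hat S_X(f)=\frac1K\sum_{k<K}|D[v_kX](f)|^2.$$
Its mean is $\bar S=S*\mathcal V$, where $\mathcal V=K^{-1}\sum_{k<K}|D[v_k]|^2$ is a probability density on the circle.

### 2.3. The wave-shape F-statistic and its bootstrap

Let $P$ be the orthogonal projection onto the span of the tapers, and let $w=P\mathbf 1/|P\mathbf 1|$. Thomson's statistic and the wave-shape statistic can be written as
$$T_X(f)=\frac{(K-1)|D[wX](f)|^2}{K\hat S_X(f)-|D[wX](f)|^2},\qquad F_X=\max_{f\in\pi_N}\sum_{l=1}^LT_X(lf).\tag{4}$$

**Assumption 2.2.** *$W\asymp N^{-\gamma}$ for some $\gamma\in(0,1)$, and $cNW\le K\le\lfloor2NW\rfloor-1$. The order $L$ and the band $0<f_a<f_b<1/(2L)$ are fixed. The finite grid $\pi_N\subset[f_a,f_b]$ meets every closed subinterval of length $1/N$.*

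The bootstrap of [LW] first estimates the fundamental frequency by the maximizer $\hat f$ in (4). It subtracts from $X$ the harmonics at $l\hat f$, $l\le L$, with complex amplitudes $D[wX](l\hat f)/|P\mathbf 1|$, together with their conjugates. Call the residual $\hat X$. It then draws a centered stationary Gaussian sequence $X^*$ with spectral density $\hat S_{\hat X}$. The *bootstrap test* at level $\alpha\in(0,1)$ rejects when $F_X$ exceeds the conditional $(1-\alpha)$-quantile of $F_{X^*}$.

Throughout, $Y$ is a centered Gaussian process with the covariance of $X$, and $G$ is standard Gaussian white noise.

## 3. Gaussian approximation below the threshold

We first describe the critical values. They behave in the same way on both sides of the threshold.

**Proposition 3.1.** *Under Assumptions 2.1 and 2.2 and condition (3), we have $\rho(F_Y,F_G)\to0$, and $\rho(F_{X^*}\mid X,\,F_G)\to0$ in probability. Moreover, $F_G=\log N+O_P(\log\log N)$.*

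Below the threshold, the statistic itself follows the same law.

**Theorem 3.2.** *Under Assumptions 2.1 and 2.2 and condition (2),*
$$\rho(F_X,F_Y)\to0,\qquad \rho(F_X,\,F_{X^*}\mid X)\to0\ \text{ in probability}.$$
*The rejection probability of the bootstrap test tends to its nominal level.*

For example, the theorem applies to $X_t=\varepsilon_t(1+\sum_{k\ge1}\varepsilon_{t-k}/k)$ with standard Gaussian innovations, although $\sum_k\theta_{k,p}=\infty$. The proof also covers the ordinary periodogram on a band.

**Corollary 3.3.** *Under the conditions of Theorem 3.2, let $\pi_N$ be the set of Fourier frequencies in $[f_a,f_b]$. Then*
$$\max_{f\in\pi_N}\frac{|D[X](f)|^2}{N\hat S_X(f)}-\log|\pi_N|$$
*converges in distribution to the standard Gumbel law.*

## 4. Spurious oscillations at the threshold

The next theorem shows that the rate in Theorem 3.2 cannot be improved.

**Theorem 4.1.** *Fix $p>2$, $L$ and $0<f_a<f_b<1/(2L)$. Let $(c_k)$ be either a positive constant sequence or a sequence tending to infinity. There is a process (1) in $\mathcal L^p$ that satisfies (3), has $S\equiv1$, and has*
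$$\theta_{k,p}\le c_k\psi_k\quad\text{for all large }k,$$
*such that the following holds for all tapers and grids satisfying Assumption 2.2.*

*(i) If $c_k$ is constant, then $\liminf_N\mathbb P(F_X>x\log N)>0$ for every $x>0$. Hence $\liminf_N\rho(F_X,F_Y)>0$. Moreover, there is $\alpha_0>0$ such that, at every nominal level, the rejection probability of the bootstrap test has lower limit at least $\alpha_0$.*

*(ii) If $c_k\to\infty$, then $F_X/\log N\to\infty$ in probability. Hence $\rho(F_X,F_Y)\to1$, and the bootstrap test rejects with probability tending to one.*

Since $p$ is arbitrary and the spectrum is constant, neither a higher moment order nor a smoother spectral density moves the threshold.

## Appendix A. DPSS tapers and the weighted taper

Let $\lambda_k=\int_{-W}^W|D[v_k]|^2$. We use three known facts under Assumption 2.2.

- $\sum_{k=0}^{N-1}\lambda_kv_{k,t}^2=2W$ for each $t$ [Sle78].
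- $\Lambda_N:=\sum_{k<K}(1-\lambda_k)=O(\ell)$ [KRD21, Corollary 2]. Thus $\mathcal V$ has mass $O(\ell/K)$ outside $[-W,W]$.
- The $v_k$ are the eigenvectors, in decreasing order of eigenvalue, of the symmetric tridiagonal matrix $\mathsf T$ with $\mathsf T_{tt}=(t-\frac{N-1}2)^2\cos2\pi W$ and $\mathsf T_{t,t-1}=t(N-t)/2$ [Sle78].

**Lemma A.1.** *There is an interval $I\subset[0,N)$ of integers with $|I|\ge cN$ and $\big|w-|I|^{-1/2}\mathbf 1_I\big|\le CK^{-1/3}\log K$.*

*Proof.* Put $x_t=(2t-N+1)/N$ and $\nu=N^2(1-\cos2\pi W)/4\asymp K^2$. Then $H:=\frac{N^2-1}4\mathrm{Id}-\mathsf T=H_0+\operatorname{diag}(\nu x_t^2)$, where
$$(H_0u)_t=\tfrac12t(N-t)(u_t-u_{t-1})+\tfrac12(t+1)(N-1-t)(u_t-u_{t+1}).$$
The matrix $H_0$ maps $t^k$ to $\frac12k(k+1)t^k$ plus lower-order terms, so its eigenvalues are $k(k+1)/2$. The eigenvalue $\chi_K$ of $H$ belonging to $v_K$ is therefore at least $K^2/2$. Hence $x_*:=(\chi_K/\nu)^{1/2}\ge c$. Set $I=\{0\le t<N:|x_t|\le x_*\}$.

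Take a smooth $\phi\ge0$ supported in $[-1,1]$ whose integer translates sum to one. Let $\delta=K^{-2/3}$ and $u^i_t=\phi(x_t/\delta-i)$. There are $O(1/\delta)$ nonzero vectors $u^i$, each supported on $O(N\delta)$ points. Bounding first and second differences gives
$$|(H-\nu i^2\delta^2)u^i|\le C(\delta^{-2}+\nu\delta)\sqrt{N\delta}\le C\nu\delta\sqrt{N\delta}.$$
We have $H\le\nu x_*^2$ on the range of $P$, and $H\ge\nu x_*^2$ on its orthogonal complement. It follows that
$$\big|Pu^i-\mathbf 1_{\{|i|\delta\le x_*\}}u^i\big|\le C\sqrt{N\delta}\,\min\big\{1,\big||i|-x_*/\delta\big|^{-1}\big\}.$$
The vector $\sum_{|i|\delta\le x_*}u^i$ differs from $\mathbf 1_I$ at $O(N\delta)$ points. Summing over $i$ gives $|P\mathbf 1-\mathbf 1_I|\le C\sqrt{N\delta}\log(1/\delta)$, and we normalize. □

## Appendix B. Technical lemmas

In this appendix we assume (3) and Assumptions 2.1 and 2.2. Since $\theta_{k,p}$ increases with $p$, we take $2<p\le3$ here and in Appendix C. We put $q=(2+p)/2$ and drop the subscript $p$ from $\theta$ and $\Psi$.

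Let $\mathcal F_t=\sigma(\varepsilon_j:j\le t)$ and $\mathcal P_t=\mathbb E[\cdot|\mathcal F_t]-\mathbb E[\cdot|\mathcal F_{t-1}]$. The usual martingale decompositions [Wu05, LL09] give $\|\mathcal P_{t-k}X_t\|_p\le\theta_k$ and
$$\|\mathbb E[X_t|\mathcal F_{t-n}]\|_p\le C\Psi_n,\qquad\|X_t-\mathbb E[X_t|\varepsilon_{t-n+1},\dots,\varepsilon_t]\|_2\le\Psi_n.\tag{5}$$
By Bernstein's inequality, the derivative of a trigonometric polynomial of degree at most $N$ is bounded by $2\pi N$ times its supremum norm. In particular, that norm is at most twice the maximum over $16N$ equally spaced points.

### B.1. Three inequalities

**Lemma B.1.** *For deterministic $a_0,\dots,a_{N-1}\in\mathbb C^d$, we have $\|\sup_f|D[aX](f)|\|_p\le C\ell^3(\sum_t|a_t|^2)^{1/2}$, with $C$ independent of $d$.*

*Proof.* By [Pin94, Theorem 4.1], martingale differences $d_t$ with values in a space $L^r$, $r\ge2$, satisfy
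$$\Big(\mathbb E\Big\|\sum_td_t\Big\|^p\Big)^{2/p}\le C_pr\sum_t(\mathbb E\|d_t\|^p)^{2/p}.$$
A maximum over $16N$ points is within a factor $e$ of the $r$-norm with $r=\log(16N)$, and an $r$-sum of Euclidean spaces embeds isometrically in $L^r$.

Write $X_t=\sum_{k<N}\mathcal P_{t-k}X_t+\mathbb E[X_t|\mathcal F_{t-N}]$. Apply the martingale inequality for each $k$, and Cauchy–Schwarz to the last term. The resulting factor is $C\sqrt\ell\sum_{k<N}\theta_k+C\sqrt N\Psi_N$. Finally, $\sum_{k<N}\theta_k\le\theta_0+\sum_{2^j\le N}2^{j/2}\Psi_{2^j}\le C\ell^2$. □

Let $\Omega_n$ be a partition of the circle into $n$ equal arcs. For $x$ supported on at most $n$ consecutive integers and $\omega\in\Omega_n$, define the seminorm $Z_\omega(x)=n^{-1/2}\sup_{f\in\omega}|D[x](f)|$. The next lemma is Gallagher's large sieve argument.

**Lemma B.2.** *We have $\sum_\omega Z_\omega(x)^2\le C|x|^2$. If $x$ is a centered random vector whose covariance matrix has norm at most $\sigma^2$, then $\mathbb EZ_\omega(x)^2\le C\sigma^2$.*

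*Proof.* Translate the support into $[0,n)$. The fundamental theorem of calculus gives $Z_\omega(x)^2\le2\int_\omega|D[x]|^2+2n^{-2}\int_\omega|D[x]'|^2$. Sum over $\omega$ and use Parseval's identity, or take expectations. □

The following inequality is the source of the iterated logarithm.

**Lemma B.3.** *Let $Z=(Z_1,\dots,Z_d)\in\mathcal L^p$ be a nonnegative function of countably many independent variables $\varepsilon_j$. Suppose $\mathbb EZ_i^2\le\tau^2$ for all $i$, and put $\Gamma=\sum_j|Z-Z^{[j]}|^2$. For $\lambda\ge10$,*
$$\mathbb E\max_iZ_i^q\le C_p\Big[(\lambda\tau)^q+\frac{\mathbb E\Gamma^{q/2}}{(\log\lambda)^{q/2}}+\tau^{q-p}\sum_j\mathbb E|Z-Z^{[j]}|^p\Big].$$

*Proof.* By scaling, assume $\tau=1$. Let $\operatorname{Ent}\Xi=\mathbb E[\Xi\log\Xi]-\mathbb E\Xi\log\mathbb E\Xi$ and $\varphi(x,y)=x\log(x/y)-x+y$. Duality and tensorization of entropy [BLM13, Chapter 4] give, for bounded $h$,
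$$\mathbb E[\Xi h]-\mathbb E\Xi\,\log\mathbb Ee^h\le\operatorname{Ent}\Xi\le\sum_j\mathbb E\varphi(\Xi,\Xi^{[j]}).$$
Tensorization extends to countably many variables by martingale convergence.

Take $\Xi_i=\max(Z_i,1)^q$, $E_i=\{Z_i>\lambda\}$ and $\mu_i=\mathbb E[Z_i^q;E_i]$. Then $\mathbb E\Xi_i\le1+\lambda^{q-2}+\mu_i$ and $\mathbb P(E_i)\le\min(\lambda^{-2},\lambda^{-q}\mu_i)$. The choice $h=\mathbf 1_{E_i}\log\lambda$ yields
$$\operatorname{Ent}\Xi_i\ge\mu_i\log\lambda-\lambda\mathbb P(E_i)\mathbb E\Xi_i\ge\mu_i(\log\lambda-3/\lambda)\ge\tfrac12\mu_i\log\lambda.$$

For $u,v\ge1$ we have
$$\varphi(u^q,v^q)\le Cu^{q-2}(u-v)^2+C|u-v|^p.$$
If $|u-v|\le v/2$, this follows from $\varphi(x,y)\le(x-y)^2/y$. Otherwise $1\le u,v\le3|u-v|$, and $\varphi(u^q,v^q)\le qu^q\log u+v^q\le C|u-v|^p$.

Set $Z_*=\max(\lambda,Z_1,\dots,Z_d)$. Summing over $i$,
$$\mathbb EZ_*^q\le\lambda^q+\sum_i\mu_i\le\lambda^q+\frac C{\log\lambda}\Big(\mathbb E[Z_*^{q-2}\Gamma]+\sum_j\mathbb E|Z-Z^{[j]}|^p\Big).$$
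By Young's inequality, $CZ_*^{q-2}\Gamma/\log\lambda\le\frac12Z_*^q+C'(\Gamma/\log\lambda)^{q/2}$. This proves the lemma. □

### B.2. Approximation by independent blocks

Let $\kappa=\frac12(\frac12-\frac1q)$, and fix $a$ with $a\kappa\ge3$ and $a(p/2-1)>15p$. Divide $\mathbb Z$ into *blocks* of length $m=\lceil N\ell^{-a}\rceil$. Define
$$U_t=\mathbb E[X_t\mid\varepsilon_j,\ j\text{ in the block of }t],\qquad R_t=X_t-U_t.$$
The blocks of $U$ are independent. By Jensen's inequality, Lemma B.1 holds for $U$ and $R$ when the coefficients are supported in one block. For the same reason, the covariance matrices of $U$ and $R$ have norm at most $4\|S\|_\infty$. By (5) and (3),
$$\sum_{0\le t<N}\mathbb ER_t^2\le C\ell^{a+3}.\tag{6}$$

**Lemma B.4.** *Let $A\subset[0,N)$ be an interval of at most $n$ integers, and let $h\ge m$. Let $\mathcal G$ be generated by the innovations in an interval that contains $A$ and the $h$ preceding integers. Put $Z_\omega=Z_\omega(R\mathbf 1_A)$ for $\omega\in\Omega_n$. Call $\omega$ quiet if $\mathbb E[Z_\omega^2|\mathcal G]\le\tau^2$, and loud otherwise. Then*
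$$\mathbb P(\omega\text{ is loud})\le C\tau^{-2},\qquad\sum_\omega\mathbb P(\omega\text{ is loud})\le C\ell^{a+3}\tau^{-2},\tag{7}$$
*and, for $\lambda\ge10$,*
$$\Big\|\max_{\omega\text{ quiet}}Z_\omega\Big\|_q\le C\Big[\lambda\tau+\frac{\sqrt n\,\Psi_h}{\sqrt{\log\lambda}}+(\tau^{q-p}n\Psi_h^p)^{1/q}\Big].\tag{8}$$

*Proof.* The bounds (7) follow from Lemma B.2, (6) and Markov's inequality.

Given $\mathcal G$, the vector $Z$ depends only on innovations $\varepsilon_j$ with $j<\min A-h$. These do not affect $U$ on $A$. For such $j$, Lemma B.2 therefore gives
$$\big\||Z-Z^{[j]}|\big\|_p^2\le Cs_j,\qquad s_j:=\sum_{t\in A}\theta_{t-j}^2.$$
Here $s_j\le\Psi_h^2$ and $\sum_js_j\le n\Psi_h^2$, so $\sum_js_j^{p/2}\le n\Psi_h^p$. Apply Lemma B.3 conditionally to the quiet coordinates, and take expectations. □

Let $\pi'$ be a maximal $N^{-1}\ell^{-10}$-separated subset of $\pi_N$. With $I$ from Lemma A.1 and $A\subset I$, define
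$$J_x^A(f)=\bigg(\frac{D[x\mathbf 1_A](lf)}{\sqrt{|I|\,\bar S(lf)}}\bigg)_{l\le L},\qquad J_x=J_x^I,\qquad M_x=\max_{f\in\pi'}|J_x(f)|.$$
When $x$ is a stationary Gaussian sequence, $\bar S$ means the mean of its own multitaper estimate. In particular, it is $1$ for $G$. Lemma B.2 and (6) give
$$\sum_{f\in\pi'}\mathbb E|J_R^A(f)|^2\le C\ell^{a+13}.\tag{9}$$

Let $U'$ be a centered Gaussian vector with the covariance of $(U_0,\dots,U_{N-1})$.

**Lemma B.5.** *Let $\mathcal M(x)=\max_{i\le d}(\sigma_i|\mathcal T_ix|+y_i)$, where $d\le N^2$, $\sigma_i=\pm1$ and $y_i\in\mathbb R$. Suppose that either $\mathcal T_ix=J_x^A(f_i)$ for all $i$, or $\mathcal T_ix=K^{-1/2}(D[v_kx](f_i))_{k<K}$ for all $i$. Then, uniformly in these deterministic choices and in $u$,*
$$\mathbb P(\mathcal M(U)\le u)\le\mathbb P(\mathcal M(U')\le u+5\ell^{-10})+o(1).$$
*The same holds with $U$ and $U'$ interchanged.*

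*Proof.* Write $(\mathcal T_iU)_i=\sum_b\xi_b$ as a sum over blocks, and use the norm $\|z\|=\max_i|z_i|$. The squared coefficients in one block sum to $O(m/N)$. In the multitaper case this holds because their sum is at most $(2Wm+\Lambda_N)/K$. Lemma B.1 gives
$$\sum_b\mathbb E\|\xi_b\|^p\le C\ell^{3p-a(p/2-1)}.$$
By the Gaussian maximal inequality, the blocks of $U'$ satisfy this bound with an extra factor $C\ell^{p/2}$.

Let $\delta=\ell^{-10}$ and $\beta=2\ell/\delta$. The function
$$z\mapsto\beta^{-1}\log\sum_i\exp\big\{\beta\big(\sigma_i\sqrt{\delta^2+|z_i|^2}+y_i\big)\big\}$$
is within $2\delta$ of $\max_i(\sigma_i|z_i|+y_i)$. Compose it with a smooth function decreasing from $1$ at $u+2\delta$ to $0$ at $u+3\delta$. For $k\le3$, the $k$th derivative of the composition in direction $h$ is at most $C\beta^k\|h\|^k$. Its second-order Taylor remainder is thus at most
$$C\min(\beta^2\|h\|^2,\beta^3\|h\|^3)\le C\beta^p\|h\|^p.$$
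Replace the blocks of $U$ by those of $U'$ one at a time. The first two moments agree, so the total error is at most $C\ell^{15p-a(p/2-1)}=o(1)$. □

**Lemma B.6.** *We have $\|\hat S_X-\bar S\|_\infty=O_P(\ell^{-10})$ and $F_X=M_X^2+o_P(1)$. Both statements also hold uniformly over centered stationary Gaussian sequences whose spectral densities lie between two fixed positive constants.*

*Proof.* The map $x\mapsto\hat S_x(f)^{1/2}$ is a seminorm bounded by $K^{-1/2}|x|$. For a centered Gaussian vector with bounded covariance norm, Gaussian concentration puts it within $C\sqrt{\ell/K}$ of its $\mathcal L^2$ norm at $16N$ equally spaced frequencies, with high probability. Lemma B.5 transfers this to $U$, with error $O(\ell^{-10})$. By (6), passing from $U$ to $X$ changes the seminorm, uniformly in $f$, and its $\mathcal L^2$ norm by polynomially small amounts. Since $\hat S_X-\bar S$ has degree less than $N$, the first claim follows.

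By Lemmas A.1 and B.1, $\sup|D[wX]|=O_P(\ell^3)$, and replacing $w$ by $|I|^{-1/2}\mathbf 1_I$ changes this transform by $O_P(\ell^4K^{-1/3})$. Thus (4) gives $\sum_lT_X(lf)=|J_X(f)|^2+O_P(\ell^{-4})$ uniformly in $f$. By Bernstein's inequality, the derivative of $|J_X|^2$ is uniformly $O_P(N\ell^6)$. Hence passing from $\pi_N$ to $\pi'$ costs $O_P(\ell^{-4})$. For Gaussian sequences, the Gaussian maximal inequality replaces Lemma B.1. □

### B.3. Gaussian estimates

**Lemma B.7.** *Let $A\subset I$ be an interval with $|A|\ge|I|/2$.*

*(a) $\max_{\pi'}|J_G^A|^2=\ell|A|/|I|+O_P(\log\ell)$.*

*(b) If $\eta_N\to0$, then $\sup_u\mathbb P(|M_G-u|\le\eta_N\ell^{-1/2})\to0$.*

*(c) Let $\xi$ be $Y$, or $U'$, or a centered stationary Gaussian sequence whose spectral density satisfies $\|S^*-\bar S\|_\infty\le\ell^{-9}$. Then $\xi$ can be coupled with $G$ so that $\max_{\pi'}|J_\xi^A|=\max_{\pi'}|J_G^A|+O_P(\ell^{-3/2})$, uniformly in $S^*$.*

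*Proof.* (a) The frequencies $\pm lf$, $l\le L$, are uniformly separated on the circle. So $(|I|/|A|)^{1/2}J_G^A(f)$, viewed in $\mathbb R^{2L}$, has covariance $\frac12\mathrm{Id}+O(1/N)$. For deterministic $E\subset\pi'$, a union bound gives, with high probability,
$$\max_E|J_G^A|^2\le(|A|/|I|)\log|E|+C\log\ell.\tag{10}$$
This proves the upper bound. For the lower bound, select $cN/\ell^2$ grid points separated by $\ell^2/N$. The real parts of their first coordinates have correlations $O(\ell^{-2})$. Slepian's comparison with an equicorrelated vector gives the claim.

(b) Nazarov's inequality [CCK17, Lemma A.1] says that the maximum of $d\ge2$ centered jointly Gaussian variables, with variances bounded below, falls in a given interval of length $\eta$ with probability at most $C\eta\sqrt{\log d}$. Apply it to $\langle y,J_G(f)\rangle$, where $f\in\pi'$ and $y$ runs over a $1/N$-net of the unit sphere. This maximum is $M_G(1+O(1/N))$, and $\log d=O(\ell)$.

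(c) For finitely supported real $y$, (5) gives
$$\Big|\sum_{k\ge h}y_kr_k\Big|=\Big|\mathbb E\Big[\mathbb E[X_0|\mathcal F_{-h}]\sum_{k\ge h}y_kX_{-k}\Big]\Big|\le C\Psi_h|y|.$$
Thus $\sum_{k\ge h}r_k^2\le C\Psi_h^2$ and $\sum_k|k|^{1/2}r_k^2<\infty$. By Parseval's identity,
$$\int|S(f-u)-S(f)|^2df\le C|u|^{1/2}.\tag{11}$$
Define
$$\mathcal E(f)=\int\mathcal K_{|A|}(f-u)\,(S(u)-\bar S(f))^2du.$$
This is a trigonometric polynomial of degree at most $2N$. It tends to zero uniformly, since $S$ is continuous. By (11) and Jensen's inequality,
$$\int\mathcal E\le C\int_{-1/2}^{1/2}(\mathcal K_{|A|}+\mathcal V)(u)|u|^{1/2}du\le N^{-c}.$$
Let $E_1$ be the set of $f\in\pi'$ with $\mathcal E(lf)>\ell^{-4}$ for some $l\le L$. Since $\mathcal E$ is $CN$-Lipschitz, $|E_1|\le C\ell^{14}N^{1-c}$. Let $E_2$ be the set of $f\in\pi'$ with $\mathbb E|J_R^A(f)|^2>\ell^{-4}$. By (9), $|E_2|\le C\ell^{a+17}$.

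Obtain $Y$ from $G$ by the filter with frequency response $\sqrt S$. Adjoin $U'$ so that all three are jointly Gaussian and $(U',Y)$ has the covariance of $(U,X)$. For $\xi=Y$ or $U'$,
$$\mathbb E|J_\xi^A(f)-J_G^A(f)|^2\le C\sum_l\mathcal E(lf)+2\,\mathbb E|J_R^A(f)|^2.$$
This is $O(\ell^{-4})$ outside $E_1\cup E_2$, it is $o(1)$ on $E_1\setminus E_2$, and it is $O(1)$ on $E_2$. The maximal difference is therefore $O_P(\ell^{-3/2})$ outside $E_1\cup E_2$, and $o_P(\sqrt\ell)$ on it. By (a) and (10), neither maximum is attained in $E_1\cup E_2$, with high probability. This proves (c) for $Y$ and $U'$.

In the last case, use the filter $\sqrt{S^*}$. The function $\bar S$ inherits from $S$ its bounds, its modulus of continuity and (11). Define $\mathcal E$ with $(\bar S,\bar S*\mathcal V)$ in place of $(S,\bar S)$. The mean squared difference is then at most $C\sum_l\mathcal E(lf)+C\ell^{-18}$, and the same argument applies. □

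## Appendix C. Proofs of the results in Section 3

*Proof of Proposition 3.1.* By Lemmas A.1 and B.1, the fitted harmonics have Euclidean norm $O_P(\ell^3)$. Removing them changes $\hat S_X^{1/2}$ by $O_P(\ell^3K^{-1/2})$ uniformly. Lemma B.6 then gives $\|\hat S_{\hat X}-\bar S\|_\infty\le\ell^{-9}$ with high probability.

Let $\xi$ be $Y$, or $X^*$ conditionally on data in this event. Lemmas B.6 and B.7(a),(c) give a coupling with $\sqrt{F_\xi}=M_G+o_P(\ell^{-1/2})$. The same relation holds for $F_G$. Lemma B.7(b) turns these relations into convergence in Kolmogorov distance, and Lemma B.7(a) gives the size of $F_G$. □

From now on assume (2). We first show that $R$ cannot create a competing peak by itself. This is the only step that uses the "$o$" in (2).

**Lemma C.1.** $\sup_f|J_R(f)|=o_P(\sqrt\ell)$.

*Proof.* Let
$$\mu(n)=n^{-1/2}\max_A\big\|\sup_f|D[R\mathbf 1_A](f)|\big\|_q,$$
where $A$ ranges over intervals in $[0,N)$ of length at most $n$. Lemma B.1 gives $\mu(m)\le C\ell^3$. Choose an integer $r$ with $(r/4-a-3)(1/q-1/p)\ge a+3$, and then an integer $B$ with $B^\kappa\ge2r$. We claim that, uniformly for $m\le n\le N$,
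$$\mu(Bn)\le B^{-\kappa}\mu(n)+o(\sqrt\ell).\tag{12}$$

Let $|A|\le Bn$. Take consecutive intervals $H_0,\dots,H_B$ of length $n$, with $H_1$ starting at $\min A$. For $1\le b\le B$, apply Lemma B.4 to $A\cap H_b$, with $h=n$, with $\tau=\lambda=\ell^{1/8}$, and with $\mathcal G_b$ generated by the innovations in $H_{b-1}\cup H_b$. Denote the resulting variables by $Z_{b,\omega}$. By (8) and (2),
$$\Big\|\max_{\omega\text{ quiet for }b}Z_{b,\omega}\Big\|_q\le C\ell^{1/4}+\frac{C\sqrt n\,\Psi_n}{\sqrt{\log\ell}}+o(1)=o(\sqrt\ell).$$

Let $\mathcal B$ be the event that some arc is loud for at least $2r$ values of $b$. Among these values, $r$ have the same parity, and the corresponding $\mathcal G_b$ are independent. Use the second bound in (7) for one of them and the first bound for the others. This gives
$$\mathbb P(\mathcal B)\le C_{B,r}\,\ell^{a+3-r/4}.$$
Applying Lemma B.1 to each of the $O(\ell^a)$ blocks gives $n^{-1/2}\|\sup|D[R\mathbf 1_A]|\|_p\le C\ell^{a+3}$. By Hölder's inequality and the choice of $r$, the event $\mathcal B$ contributes $O(1)$ to the corresponding $\mathcal L^q$ norm.

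Outside $\mathcal B$,
$$n^{-1/2}\sup|D[R\mathbf 1_A]|\le2r\max_{b,\omega}Z_{b,\omega}+\sum_{b=1}^B\max_{\omega\text{ quiet for }b}Z_{b,\omega}.$$
Hence $\sqrt B\,\mu(Bn)\le2rB^{1/q}\mu(n)+o(\sqrt\ell)$, which implies (12).

Iterate (12) up to the first $k$ with $mB^k\ge N$. Then $mB^k\le BN$ and $\mu(mB^k)\le C\ell^{3-a\kappa}+o(\sqrt\ell)=o(\sqrt\ell)$. □

Next we show that $R$ barely affects the highest peaks of $U$. The location of such a peak is not decided until late in the record, so only the last part of $R$ can respond to it.

Two consequences of Lemma B.5 will be used. First, by a Gaussian union bound, and uniformly over deterministic $A\subset I$ and nonempty $E\subset\pi'$,
$$\mathbb P\Big(\max_E|J_U^A|>C\sqrt{\tfrac{|A|}N\log(\ell|E|)}+\ell^{-1}\Big)\to0.\tag{13}$$
Second, by Lemma B.7, for intervals $A\subset I$ with $|A|\ge|I|/2$,
$$\max_{\pi'}|J_U^A|=\sqrt{\ell|A|/|I|}+O_P(\ell^{-1/2}\log\ell).\tag{14}$$

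**Lemma C.2.** *Let $s\in\{1,\ell^{-1/3},\ell^{-2/3}\}$. If a random $f^*\in\pi'$ satisfies $|J_U(f^*)|\ge\sqrt\ell-o_P(s\sqrt\ell)$, then $|J_R(f^*)|=O_P(s\sqrt{\log\ell})$.*

*Proof.* Split $I$ at a block boundary into an early part $A$ and a late part $A'$, with $n:=|A'|=s|I|+O(m)$. For $s=1$, take $A$ empty.

*The early part.* Suppose $s<1$, and let $E=\{f\in\pi':|J_R^A(f)|>\ell^{-1}\}$. By (9), $|E|\le\ell^{a+16}$ with high probability. By causality, $E$ is independent of $U\mathbf 1_{A'}$. Apply (14) on $A$, and (13) on $A'$ conditionally on $E$. Since $s\ell\gg\log\ell$,
$$\max_E|J_U|\le\sqrt{(1-s)\ell}+O_P\big(\ell^{-1/2}\log\ell+\sqrt{s\log\ell}\big)\le\sqrt\ell-\big(\tfrac12-o_P(1)\big)s\sqrt\ell.$$
So with high probability $f^*\notin E$, that is, $|J_R^A(f^*)|\le\ell^{-1}$.

*The late part.* Fix a small $\eta\in(0,(p-2)/4)$. Divide $\mathbb Z$ into consecutive intervals $H_b$, each a union of blocks, of length $h=m\lceil\eta N/m\rceil$. A bounded number of them meet $A'$. For each of these, apply Lemma B.4 to $A'\cap H_b$, with $\tau=N^{-2\eta}$, with $\lambda=N^\eta$, and with $\mathcal G_b$ generated by the innovations in $H_{b-1}\cup H_b$.

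The first and last terms in (8) are polynomially small. The middle term is $O(\sqrt{s\log\ell})$ by (2). Let $E_b$ be the set of $f\in\pi'$ such that some $lf$ lies in a loud arc. Multiplying by $\sqrt{n/|I|}$, we obtain
$$\max_{\pi'\setminus E_b}|J_R^{A'\cap H_b}|=O_P(s\sqrt{\log\ell}).$$

By (7), $|E_b|\le N^{5\eta}$ with high probability. The set $E_b$ is $\mathcal G_b$-measurable, and hence independent of $U$ outside $H_{b-1}\cup H_b$. Apply (13) to that part of $I$ with the set $E_b$, and to the rest of $I$ with the set $\pi'$. Both contributions are at most $C\sqrt{\eta\ell}$ with high probability, where $C$ does not depend on $\eta$. For small enough $\eta$, this gives $\max_{E_b}|J_U|\le\frac12\sqrt\ell$. So $f^*\notin E_b$ with high probability. Summing over $b$ completes the proof. □

*Proof of Theorem 3.2.* Let $f_X$ and $f_U$ maximize $|J_X|$ and $|J_U|$ on $\pi'$, and put $\Delta=|J_R(f_X)|+|J_R(f_U)|$. The triangle inequality gives $|M_X-M_U|\le\Delta$. Together with (14), it also gives, for $f^*\in\{f_X,f_U\}$,
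$$|J_U(f^*)|\ge M_U-\Delta\ge\sqrt\ell-\Delta-O_P(\ell^{-1/2}\log\ell).$$
By Lemma C.2, the bound $\Delta=o_P(s\sqrt\ell)$ therefore improves itself to $\Delta=O_P(s\sqrt{\log\ell})$.

Lemma C.1 supplies the hypothesis for $s=1$. The conclusion for $s=1$ supplies it for $s=\ell^{-1/3}$, and that conclusion supplies it for $s=\ell^{-2/3}$. Hence
$$|M_X-M_U|=O_P(\ell^{-2/3}\sqrt{\log\ell})=o_P(\ell^{-1/2}).$$
Lemmas B.5 and B.7 now give $\rho(M_X,M_G)\to0$. By Lemma B.6, $\sqrt{F_X}=M_X+o_P(\ell^{-1/2})$, and likewise for $G$. So $\rho(F_X,F_G)\to0$ by Lemma B.7(b), and Proposition 3.1 gives both approximations.

By Lemma B.7(b), the largest atom of the law of $F_G$ tends to zero. For each small $\epsilon>0$, the bootstrap critical value lies, with high probability, between the $(1-\alpha\pm\epsilon)$-quantiles of $F_G$. The rejection probability therefore tends to $\alpha$. □

*Proof of Corollary 3.3.* The proof of $\rho(M_X,M_G)\to0$ used only that $I\subset[0,N)$ is an interval with $|I|\ge cN$. Apply it with $I=[0,N)$ and $L=1$. Then $M_G^2$ is the maximum of $|\pi_N|$ independent standard exponential variables. By Lemma B.6, replacing $\bar S$ by $\hat S_X$ changes $M_X^2$ by $o_P(1)$. □

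## Appendix D. Proof of Theorem 4.1

At each dyadic scale we place many narrow-band Gaussian oscillations behind gates that are rarely open. We then cancel the resulting autocovariances by a Gaussian moving average.

The innovation at time $t$ consists of countably many independent standard Gaussian variables, and can be encoded in one real variable. Different scales use disjoint families. Let $(\delta_j)_{j\ge j_0}$ be positive and nondecreasing, with $\delta_{j+1}\le\frac32\delta_j$ and $\delta_j\le\log j$. The index $j_0$ is taken sufficiently large, depending on this sequence. The constants $c,C$ do not depend on $j$ or on the sequence.

**Step 1: one scale.** Fix $j\ge j_0$ and put
$$n=2^j,\qquad Q=j^{11},\qquad\beta=\sqrt{\log j},\qquad\delta=\delta_j.$$
Choose frequencies $f_1,\dots,f_Q$, at least $Q(f_b-f_a)/4$ of them in the middle half of $[f_a,f_b]$, such that
$$\Big|\sum_{i\le Q}\cos(2\pi f_ik)\Big|\le2\sqrt{Qj},\qquad1\le k<n.\tag{15}$$
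Independent uniform points on $[0,1]$ have both properties with probability tending to one, by Hoeffding's inequality. We fix one such choice.

From independent standard Gaussian sequences $\zeta_i,\zeta_i',\eta_i$, define
$$z_{i,t}=n^{-1/2}\sum_{k=0}^{n-1}\big(\cos(2\pi f_ik)\zeta_{i,t-k}+\sin(2\pi f_ik)\zeta'_{i,t-k}\big),\qquad y_{i,t}=n^{-1/2}\sum_{k=0}^{n-1}\eta_{i,t-k}.$$
The process $z_i$ has autocovariance $(1-|k|/n)_+\cos(2\pi f_ik)$. Its spectral density is $\frac12[\mathcal K_n(\cdot-f_i)+\mathcal K_n(\cdot+f_i)]$. Put
$$m_i^\circ=\max_{-n<s\le0}y_{i,s},\qquad m_{i,t}=\max_{t-3n<s\le t}y_{i,s},$$
and choose $u$ with $\mathbb P(m_i^\circ>u)=\delta/Q$. Then $\mathbb P(m_{i,t}>u)\le3\delta/Q$. Let $\chi$ equal $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, and be linear in between. The gates and the component at scale $j$ are
$$g_{i,t}=\chi(\beta(m_{i,t}-u)),\qquad V_t^{(j)}=\sqrt{\delta j/n}\,\sum_{i\le Q}g_{i,t}z_{i,t}.$$
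This process is centered, causal and stationary, and it depends only on lags less than $4n$.

**Step 2: dependence measure.** Fix $i$ and $t$, and omit them from the notation. We have $|g-g^{[0]}|\le\beta n^{-1/2}|\eta_0-\eta_0^{[0]}|$. The difference vanishes unless $\max(m,m^{[0]})>u+1/\beta$.

Let $m'$ be computed with a third independent copy of $\eta_0$. If the difference is nonzero, then either $m'>u$, or one of the three copies exceeds $\sqrt n/(2\beta)$ in absolute value. The first event is independent of $(\eta_0,\eta_0^{[0]})$ and has probability at most $3\delta/Q$. The second has probability at most $6e^{-n/(8\beta^2)}$.

Write $gz-g^{[0]}z^{[0]}=(g-g^{[0]})z+g^{[0]}(z-z^{[0]})$. The gates are independent of $(z,z^{[0]})$, and $\|z-z^{[0]}\|_p\le Cn^{-1/2}$. Therefore
$$\mathbb E|gz-g^{[0]}z^{[0]}|^r\le C(\beta/\sqrt n)^r\,\delta/Q,\qquad r\in\{2,p\}.$$
These differences are centered and independent over $i$. Rosenthal's inequality gives
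$$\theta_{k,p}(V^{(j)})\le C(\delta+\sqrt\delta)\frac{\sqrt{j\log j}}n\,\mathbf 1_{\{k<4n\}}.\tag{16}$$
It also gives $\|V_0^{(j)}\|_p\le C(\delta+\sqrt\delta)\sqrt{j/n}$.

**Step 3: whitening.** The autocovariance $r_k^{(j)}$ of $V^{(j)}$ vanishes for $k\ge n$. For $1\le k<n$, (15) gives
$$|r_k^{(j)}|\le\frac{\delta j}n\cdot\frac{3\delta}Q\cdot2\sqrt{Qj}\le\frac1{j^3n}.$$
Consider the map
$$(b_k)_{1\le k<n}\longmapsto\Big(-j^2r_k^{(j)}-\sum_{s=1}^{n-1-k}b_sb_{s+k}\Big)_{1\le k<n}.$$
It sends the cube $\max_k|b_k|\le1/(2n)$ into itself, since $1/(jn)+1/(4n)\le1/(2n)$. By Brouwer's theorem it has a fixed point $b$. With a new standard Gaussian sequence $\xi$, set
$$\tilde V_t^{(j)}=j^{-1}\Big(\xi_t+\sum_{k=1}^{n-1}b_k\xi_{t-k}\Big).$$
Its autocovariance at each nonzero lag $k$ is exactly $-r_k^{(j)}$. Its variance is at most $2j^{-2}$. Its dependence measure at a lag $k\ge1$ is at most $C(jn)^{-1}\mathbf 1_{\{k<n\}}$.

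The series $\sum_{j\ge j_0}(V_t^{(j)}+\tilde V_t^{(j)})$ converges in $\mathcal L^p$, because the $V^{(j)}$ have summable norms and the $\tilde V^{(j)}$ are independent Gaussians with summable variances. The sum is a white noise, with variance less than one for large $j_0$. Add an independent Gaussian white noise to make the variance one, and call the result $X$. Then $S\equiv1$. Summing (16) and the bounds for $\tilde V^{(j)}$ over the scales gives, for large $k$,
$$\theta_{k,p}(X)\le C\big(\delta_{j(k)}+\delta_{j(k)}^{1/2}\big)\psi_k,\qquad j(k)=\lceil\log_2k\rceil.\tag{17}$$
Since $\delta_j\le\log j$, condition (3) holds.

**Step 4: a gate stays open.** Given $N$, take the scale with $n\le N<2n$. Adding $2/(\beta\sqrt n)$ to each of the $2n-1$ variables that determine $m_i^\circ$ increases $m_i^\circ$ by $2/\beta$. This shift has norm at most $2\sqrt2/\beta$. Let $\bar\Phi$ be the standard normal tail function. The Neyman–Pearson lemma gives
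$$\mathbb P(m_i^\circ>u+2/\beta)\ge\bar\Phi\big(\bar\Phi^{-1}(\delta/Q)+2\sqrt2/\beta\big)\ge c\,\delta/Q,$$
where we used $0\le\bar\Phi^{-1}(\delta/Q)\le5\beta$. On this event $g_{i,t}=1$ for all $0\le t<N$, because $(t-3n,t]\supset(-n,0]$.

The gates are independent. So with probability at least $1-e^{-c\delta}$, some gate with $f_i$ in the middle half of the band equals one throughout the record.

**Step 5: the false peak.** Condition on all gates, and take the first such $i$. Choose $f\in\pi_N$ with $|f-f_i|\le1/(2N)$. For $|x-f|\le1/(4N)$, both $\mathcal K_{|I|}(f-x)$ and $\mathcal K_n(x-f_i)$ are at least $cN$. Hence
$$|I|^{-1}\mathbb E|D[z_i\mathbf 1_I](f)|^2\ge\tfrac12\int\mathcal K_{|I|}(f-x)\mathcal K_n(x-f_i)\,dx\ge cN.$$
The spectral density of $z_i$ is at most $N$, so Lemma A.1 gives $\mathbb E|D[wz_i](f)|^2\ge cN$ as well.

Thus the real or imaginary part of $D[wX](f)$ is conditionally the sum of a centered Gaussian variable of variance at least $c\delta\ell$ and an independent variable. An independent shift cannot increase the probability that a centered Gaussian variable lies in a symmetric interval. Moreover, (4) and Lemma B.6 give $F_X\ge\frac12\max_{\pi_N}|D[wX]|^2$ with high probability. For a standard normal $\mathcal N$ and every $x>0$, we conclude that
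$$\mathbb P(F_X>x\log N)\ge(1-e^{-c\delta_j})\,\mathbb P(c\delta_j\mathcal N^2>x)-o(1).\tag{18}$$

For (i), take $\delta_j$ equal to a constant so small that (17) gives the required dependence bound. For (ii), let $\delta_j\to\infty$ so slowly that it does. In both cases (18) proves the assertion about $F_X/\log N$. By Proposition 3.1, both $F_Y$ and the bootstrap critical value at any fixed level are $(1+o_P(1))\log N$. The remaining assertions follow from (18) with $x=2$. □
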